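\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}

\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\ZZ{\mathbb{Z}}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cN{\mathcal{N}}
\def\bz{\mathbf{z}}

\begin{document}

\title{\textbf{Optimal transportation of L\'evy kernels and strong solutions of It\^o equations with jumps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider L\'evy type operators on $\RR^d$ with Lipschitz drift and diffusion coefficients. The jump kernel has a second moment of at most quadratic growth and is Lipschitz for the Wasserstein distance $W_p$, with $1\le p\le 2$. We ask whether the kernel can be written as the image of a fixed measure in such a way that It\^o's equation has a strong solution. We prove that this is possible for all such kernels in all dimensions if and only if $p=1$. For $p=1$ we construct a locally log-Lipschitz coefficient, for which pathwise uniqueness holds. For each $p>1$ we construct, in a large dimension depending on $p$, a kernel whose martingale problem is well posed, but for which no measurable coefficient gives a strong solution from the origin. The failure is due to the requirement that the coefficient depend only on time and on the current position. With a predictable coefficient, a strong construction exists for every $p\in[1,2]$.
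\end{abstract}

\section{Introduction}

We study a question which goes back to It\^o's construction of Markov processes \cite{Ito}. Given the jump kernel of a process, can one choose a stochastic equation driven by a Poisson measure, of which the process is a strong solution? The natural regularity assumption on the kernel is a Lipschitz condition in a Wasserstein distance. It says that any two of the L\'evy measures can be coupled at small cost, and Fontbona, Gu\'erin and M\'el\'eard \cite{FGM} showed how to turn such a coupling of covariance measures into a strong coupling of two martingale measures. A stochastic equation, however, couples all the L\'evy measures at once. Our purpose is to determine for which Wasserstein distances the pairwise assumption is enough.

\medskip

Let $\nu(x,dy)$ be a kernel from $\RR^d$ to $\RR^d\setminus\{0\}$, and set
\[
\mathcal{L}f(x)=b(x)\cdot\nabla f(x)+\tfrac12{\rm tr}\big(\sigma\sigma^*\nabla^2f\big)(x)+\int\big(f(x+y)-f(x)-y\cdot\nabla f(x)\big)\nu(x,dy).
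\]
A \emph{coupling} of two L\'evy measures $\nu,\nu'$ is a measure $\pi$ on $\RR^{2d}\setminus\{0\}$ whose marginals agree with $\nu$ and $\nu'$ away from the origin. Mass may thus be created or destroyed at $0$. We write
\[
W_p(\nu,\nu')^p=\inf_\pi\int|y-y'|^p\,\pi(dy,dy').
\]
For $p\in[1,2]$, we say that \emph{Assumption $H(p)$} holds if, for some constant $K$,
\begin{itemize}
\item[a)] \emph{$b$ and $\sigma$ are $K$-Lipschitz, and $\int|y|^2\nu(x,dy)\le K(1+|x|^2)$;}
\item[b)] \emph{$W_p(\nu(x),\nu(x'))\le K|x-x'|$ for all $x,x'$.}
\end{itemize}

Let $(U,m)$ be a $\sigma$-finite measure space. A map $G:U\to\RR^d$ \emph{represents} a L\'evy measure if the image of $m$ under $G$ agrees with it away from the origin. An \emph{It\^o coefficient} for $\nu$ is a measurable map $F(t,x,u)$ such that $F(t,x,\cdot)$ represents $\nu(x)$ for all $t,x$. The associated equation is
\begin{equation}\label{sde}
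X_t=X_0+\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dB_s+\int_0^t\!\!\int_UF(s,X_{s-},u)\,\tilde\cN(ds,du).
\end{equation}
Here $B$ is a Brownian motion, $\cN$ is a Poisson measure with intensity $ds\,m(du)$, and $\tilde\cN$ is its compensated version. A solution is \emph{strong} if it is adapted to the augmented filtration of $(B,\cN)$.

Measurable coefficients always exist, and give weak solutions \cite{EKL,Ku11}. It\^o's theory requires $x\mapsto F(x,\cdot)$ to be Lipschitz in $L^2(m)$, which implies b) with $p=2$. Such a coefficient is known to exist in the following situations:
\begin{itemize}
\item[i)] $d=1$ and $H(2)$ holds, by monotone rearrangement;
\item[ii)] the kernel has a sufficiently regular polar decomposition, see Tsuchiya \cite{Tsu} and Stroock \cite{St}, Ch.~3.
\end{itemize}
For general kernels satisfying conditions of type $H(p)$, Kolokoltsov \cite{Ko} constructed the Markov semigroup by convergence in law of an approximation scheme. Guillen, Mou and \'Swi\k{e}ch \cite{GMS} proved comparison principles under such conditions. Both works couple two L\'evy measures at a time, and do not provide an equation \eqref{sde} with strong solutions.

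\medskip

We prove two theorems, which together identify $p=1$ as the threshold.

\begin{theo}\label{theo:pos}
Assume $H(1)$. There is an It\^o coefficient $F(x,u)$, independent of time, such that for all $x\ne x'$
\begin{equation}\label{loglip}
\int|F(x,u)-F(x',u)|\,m(du)\le C|x-x'|\Big(|x|+|x'|+\log\Big(e+\frac1{|x-x'|}\Big)\Big),
\end{equation}
where $C$ depends only on $d$ and $K$. For this coefficient and every starting point, equation \eqref{sde} has a strong solution and pathwise uniqueness holds.
\end{theo}

\begin{theo}\label{theo:neg}
Let $1<p\le2$. There exist a dimension $d$, a constant drift $b$ and a kernel $\nu$ on $\RR^d$ such that, with $\sigma=0$:
\begin{itemize}
\item[a)] each $\nu(x)$ is finite, symmetric and finitely supported, $H(q)$ holds for all $q\in[p,2]$, and $x\mapsto\nu(x)$ is H\"older continuous of every order less than one for $W_1$;
\item[b)] the martingale problem for $\mathcal{L}$ is well posed;
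\item[c)] whatever the space $(U,m)$ and the It\^o coefficient $F(t,x,u)$, equation \eqref{sde} with $X_0=0$ has no strong solution.
\end{itemize}
\end{theo}

Theorem \ref{theo:pos} needs no density, no non-degeneracy and no first moment for the small jumps. In Theorem \ref{theo:neg}, no regularity is imposed on $F$ beyond measurability.

As far as we know, the existing criteria for strong solutions with jumps start from a given coefficient, or from a kernel of special form (see e.g.\ \cite{Gr,LM,CZ}). The classical examples without strong solution, such as \cite{Ts75,Ba}, also concern one given equation. Obstructions valid for every equation are known at the level of filtrations \cite{Ts97}. Ours is of another kind: by Theorem \ref{theo:pred} below, the process of Theorem \ref{theo:neg} \emph{can} be built as an adapted functional of a Poisson measure.

\medskip

The role of $p=1$ can be guessed as follows. Suppose that two atoms of mass $\lambda$, at distance $a$ from each other, exchange places when $x$ goes around a loop of length $\ell$. This is compatible with b) if $\lambda(a/\ell)^p\le1$. Any coefficient must then be discontinuous somewhere on the loop, so two solutions at distance $z$ should make different jumps at average rate $\lambda z/\ell$. This rate can be large, with $a\gg z$, only when $p>1$.

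Several ingredients are borrowed. The random rounding in Theorem \ref{theo:pos} comes from metric embedding theory \cite{LN}; see \cite{LA} for its use in coupling many measures at once. The exchange of atoms is the two-valued square root, whose lack of a Sobolev lifting is familiar in optimal transport \cite{La}. The cascade of time intervals accumulating at $0$ follows Tsirelson \cite{Ts75}. We also use that random Cayley graphs mix quickly \cite{AR}, and that fast mixing does not imply fast Markovian coupling \cite{KR}.

The two theorems are proved in Sections \ref{sec:pos} and \ref{sec:neg}. Predictable coefficients are treated in Section \ref{sec:app}.

\section{Proof of Theorem \ref{theo:pos}}\label{sec:pos}

We begin with a way of transporting a representation of one L\'evy measure to a representation of another. Let $U_0=\NN\times\RR_+\times[0,1]^{\NN}$, with points $u=(j,s,\xi)$, and let $m_0$ be the product of the counting, Lebesgue and uniform measures. A map on $U_0$ has \emph{rank $n$} if it vanishes on $\{j>n\}$ and does not depend on $\xi_{n+1},\xi_{n+2},\dots$. Every $\sigma$-finite measure on $\RR^d\setminus\{0\}$ is represented by a map on $(\RR_+,ds)$. We can thus fix a map $G_0$ of rank $0$ which represents $\nu(0)$.

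\begin{lem}\label{lem:transport}
Assume $H(p)$.
\begin{itemize}
\item[a)] For $c,c'\in\mathbb{Q}^d$ and $n\ge1$, there is a Borel map $T^n_{c,c'}:\RR^d\times U_0\to\RR^d$ with the following property. If $G$ has rank $n-1$ and represents $\nu(c)$, then $G'(u)=T^n_{c,c'}(G(u),u)$ has rank $n$, represents $\nu(c')$, and $\|G'-G\|_{L^p}\le2K|c-c'|$.
\item[b)] If $G_n$ represents $\nu(x_n)$, $x_n\to x$ and $\|G_n-G\|_{L^p}\to0$, then $G$ represents $\nu(x)$.
\end{itemize}
\end{lem}

\begin{proof}
a) Choose a coupling $\pi$ of $\nu(c)$ and $\nu(c')$ with cost at most $(2K|c-c'|)^p$, the diagonal one if $c=c'$. On $\{y\ne0\}$, disintegrate it as $\nu(c,dy)\kappa(y,dy')$, and write $\kappa(y,\cdot)$ as the law of $f(y,\xi)$ with $\xi$ uniform and $f$ Borel. Let $g$ represent $\pi(\{0\}\times\cdot)$ on $(\RR_+,ds)$. Put
\[
T^n_{c,c'}(y,u)=f(y,\xi_n)\mathbf{1}_{y\ne0}+g(s)\mathbf{1}_{y=0,\,j=n}.
\]
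The image of $m_0$ under $(G,G')$ is then $\pi$ away from the origin.

b) Let $\phi$ be Lipschitz with compact support in $\RR^d\setminus\{0\}$. By the second moment bound, the sets $\{\phi(G_n)\ne0\}$ have bounded measures. The set $\{\phi(G)\neq0\}$ has finite measure as well, since $G-G_n\in L^p$. H\"older's inequality gives $\int\phi(G_n)\to\int\phi(G)$. Applied to nearly optimal couplings, it also gives $\nu(x_n)(\phi)\to\nu(x)(\phi)$.
\end{proof}

We abbreviate the map $G'$ in a) as $T^n_{c,c'}G$.

\begin{proof}[Proof of Theorem \ref{theo:pos}]
Let $\eta_1,\eta_2,\dots$ be independent and uniform on $[0,1)^d$. We take for $(U,m)$ the product of $(U_0,m_0)$ with the probability space of $\eta$. Define $c_0(x)=0$, $G_0(x)=G_0$ and, for $n\ge1$,
\[
c_n(x)=2^{-n}\lfloor2^nx+\eta_n\rfloor,\qquad G_n(x)=T^n_{c_{n-1}(x),c_n(x)}G_{n-1}(x).
\]
These maps are jointly measurable in $(x,u,\eta)$, because each $c_n$ takes countably many values. For fixed $\eta$,
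\[
\|G_1(x)-G_0\|_{L^1(m_0)}\le C(1+|x|),\qquad\|G_n(x)-G_{n-1}(x)\|_{L^1(m_0)}\le C2^{-n}\quad(n\ge2).
\]
Let $F(x,\cdot)$ be the limit of $G_n(x)$ where it exists, and $0$ elsewhere. By Lemma \ref{lem:transport} b), it represents $\nu(x)$.

For $x\ne x'$, let $n^*$ be the first $n$ with $c_n(x)\ne c_n(x')$. We have $\PP(n^*=n)\le\min(1,C2^n|x-x'|)$, and $G_{n-1}(x)=G_{n-1}(x')$ on this event. Therefore
\[
\|F(x,\cdot)-F(x',\cdot)\|_{L^1(m)}\le C|x-x'|(1+|x|+|x'|)+C\sum_{n\ge2}\min(2^{-n},|x-x'|),
\]
which proves \eqref{loglip}.

Let now $X,X'$ be two solutions with the same noise and starting point. Put $Z=X-X'$, and let $\tau$ be the first time one of them leaves a given ball. The function $\phi(z)=(|z|^2+\varepsilon^2)^{1/2}$ satisfies
\[
|\nabla\phi|\le1,\qquad|\nabla^2\phi(z)|\le C/|z|,\qquad|\phi(z+y)-\phi(z)-y\cdot\nabla\phi(z)|\le2|y|.
\]
Apply It\^o's formula to $\phi(Z)$, use \eqref{loglip}, and let $\varepsilon\to0$. With the concave increasing function $\varrho(s)=s\log(e+1/s)$, we obtain
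\[
\EE|Z_{t\wedge\tau}|\le C\int_0^t\varrho\big(\EE|Z_{s\wedge\tau}|\big)ds,
\]
where $C$ depends on the ball. Since $\int_{0+}ds/\varrho(s)=\infty$, Osgood's lemma gives $Z=0$.

The martingale problem for $\mathcal{L}$ has a solution by Theorem \ref{theo:pred}, whose proof uses only Lemma \ref{lem:transport}. Every such solution has the law of a weak solution of \eqref{sde} with our coefficient \cite{EKL,Ku11}. Finally, weak existence and pathwise uniqueness imply strong existence \cite{Ku14}.
\end{proof}

\section{Proof of Theorem \ref{theo:neg}}\label{sec:neg}

We divide time into intervals $I_k=(\frac1{k+1},\frac1k]$. During $I_k$, the kernel will turn a separation $a_{k+1}$ between two solutions into a separation $a_k=2^ka_{k+1}$, whatever the coefficient.

Three kinds of jumps are used. \emph{Reading} jumps convert the old separation into a small random difference in a plane. \emph{Mixing} jumps move both solutions around this plane and erase the memory of their position. \emph{Braiding} jumps have atoms which are exchanged along loops in the plane. Every jump also carries a \emph{tag}, which makes it unlikely that a disagreement between the two solutions is repaired later.

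\medskip
\noindent\textbf{Notation.} Fix an integer $\alpha$ with $\alpha(p-1)\ge3p+2$. Note that $\alpha\ge8$. Put
\[
D=8\alpha+5,\qquad L=25\alpha,\qquad d=1+LD.
\]
A point $x\in\RR^d$ consists of a \emph{clock} $x^0$ and of $L$ \emph{blocks} $x^{[k]}$, indexed modulo $L$. The drift $b$ is the unit vector in the clock direction. Each block is a copy of
\[
\RR^D=\RR^2\times\RR\times\CC^{4\alpha+1},
\]
and we call its three components \emph{planar}, \emph{tag} and \emph{fibre}. The largest absolute value of a real coordinate is denoted by $|\cdot|_\infty$, and the largest modulus of a fibre coordinate by $\|\cdot\|$.

In this section $c,C$ are positive constants depending only on $\alpha$, and $k\ge k_0$ with $k_0$ large enough. We often omit the index $k$ from the following quantities:
\begin{gather*}
J=2^k,\qquad h=2^{-k(k+3)/2},\qquad a=J^2h,\qquad R=2k^6,\\
r=J^\alpha,\qquad P=J^{2\alpha},\qquad M=P^2,\qquad N=J^{3\alpha+1},\qquad Q=J^{20\alpha}.
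\end{gather*}
Thus $a_{k+1}=Jh$, and $h$ is smaller than any fixed negative power of $J$. Let $\Gamma:\RR^D\to\RR^D$ multiply the planar and tag components by $h$, and the fibre component by $h/r$.

A finite family of reals $(\tau_i)$ is called \emph{free} if $|\sum n_i\tau_i|\ge2a$ for all integers $n_i$ with $0<\sum|n_i|\le4$.

\begin{lem}\label{lem:sets}
\begin{itemize}
\item[a)] There is a free family $\tau_1,\dots,\tau_{MJ}$ in $h\ZZ$ with $|\tau_i|\le CJ^{12\alpha+5}h$.
\item[b)] There are $\theta_1,\dots,\theta_M\in\ZZ^D\cap[-Q,Q]^D$ such that the tag components of the $\Gamma\theta_i$ are free, and the following holds. If $\mu$ is the uniform law on $\{\pm\theta_i\}$, the compound Poisson law with L\'evy measure $\mu$ gives mass at least $cQ^{-D}$ to each point of $\ZZ^D\cap[-Q,Q]^D$.
\end{itemize}
\end{lem}

\begin{proof}
a) Choose positive integers one after the other, avoiding every relation with $0<\sum|n_i|\le4$. After $n$ choices, at most $4(2n+1)^3$ values are forbidden. It remains to multiply by $2a$.

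b) Take the $\theta_i$ independent, with the uniform law $\lambda$ on $\ZZ^D\cap[-Q,Q]^D$. Freeness fails with probability at most $CM^4J^2/Q$, which tends to $0$.

Put $\delta=M^{-1/3}$. The Fourier transforms $\hat\mu$ and $\hat\lambda$ are $CQ$-Lipschitz. Hoeffding's inequality on a net of $(CQ/\delta)^D$ frequencies shows that $\sup|\hat\mu-\hat\lambda|\le\delta$ with probability tending to $1$. Fix a realization with both properties, and let $n=15D+1$, so that $\delta^{n-1}=Q^{-D}$. Then
\[
|\hat\mu^n-\hat\lambda^n|\le n\delta(|\hat\lambda|+\delta)^{n-1}\le C\delta(\hat\lambda^2+Q^{-D}).
\]
Fourier inversion and Parseval's identity give $\sup|\mu^{*n}-\lambda^{*n}|\le C\delta Q^{-D}$. On the box we have $\lambda^{*n}\ge cQ^{-D}$, and hence $\mu^{*n}\ge cQ^{-D}$ with a smaller $c$. The compound Poisson law dominates $\mu^{*n}/(e\,n!)$.
\end{proof}

\noindent\textbf{Reading functions.} Let $\chi$ be the continuous $1$-periodic function equal to $1$ on $[0,\frac12-k^{-8}]$, to $0$ on $[\frac12,1-k^{-8}]$, and affine in between. Let $\Psi$ be the family of functions on $\RR^D$
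\[
\psi(y)=\chi(2^{-n}y_l+jk^{-8}),\qquad1\le l\le D,\quad a_{k+1}\le2^n\le4,\quad1\le j\le k^8.
\]
There are at most $k^2$ values of the integer $n$. These functions are $(k^8/a_{k+1})$-Lipschitz, and they have the following two properties.
\begin{itemize}
\item[(R1)] For every $y$, the proportion of $\psi$ with $\psi(y)\notin\{0,1\}$ is at most $Ck^{-8}$.
\item[(R2)] If $a_{k+1}/2\le|y-y'|_\infty\le1$, the proportion of $\psi$ with $\{\psi(y),\psi(y')\}=\{0,1\}$ is at least $ck^{-2}$.
\end{itemize}
For (R2), choose $l$ and $n$ with $2^{-n}|y_l-y_l'|\in[\frac14,\frac12]$. Then at least a third of the values of $j$ are suitable.

\medskip
\noindent\textbf{The braid.} We define a $P\ZZ^2$-periodic map $\omega$ from $\RR^2$ to unordered pairs $\{w,-w\}\subset\CC$. The distance between two pairs is $\min|w\mp w'|$. The squares $[0,1]^2$ and $[0,1]\times[P/2,P/2+1]$, with their periodic translates, are called \emph{cores}.
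\begin{itemize}
\item On the strip $[0,1]\times[1,P/2]$, put $\omega(s)=\pm g(s_1)$, where $g(t)=1-2t+\mathrm{i}(1-|1-2t|)$. This path goes from $1$ through $\mathrm{i}$ to $-1$.
\item Outside the strips and the interiors of the cores, put $\omega=\pm1$.
\item Extend $\omega$ to each core by homogeneity of degree one about its centre.
\end{itemize}
The map $\omega$ is Lipschitz with an absolute constant. Outside the cores we have $2^{-1/2}\le|\omega|\le1$, and the values at points of $r^{-1}\ZZ^2$ lie in $r^{-1}\ZZ[\mathrm{i}]$. The function $\omega^2$ winds once around each core. Hence
\begin{itemize}
\item[(B1)] a continuous determination of $\omega$ changes sign along a loop which avoids the cores and goes once around exactly one of them.
\end{itemize}

Enumerate $\{1,\dots,P\}^2$ as $j_1,\dots,j_M$, and $\{J\}\times\{1,\dots,J\}^{4\alpha}$ as $v_1,\dots,v_M$. Put $\omega_i(s)=\omega(s/r-j_i)$. The cores of $\omega_i$ are the corresponding squares of side $r$. We shall use two more facts.
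\begin{itemize}
\item[(B2)] A given point lies in a core of $\omega_i$ for at most $C$ indices $i$. It satisfies $\omega_i(s)\neq\pm1$ for a proportion at most $C/P$ of the indices.
\item[(B3)] If $i\ne i'$ and $|w|\ge2^{-1/2}$, then $\|wv_i-w'v_{i'}\|\ge1/3$ for all $w'\in\CC$.
\end{itemize}
To see (B3), suppose that $J|w-w'|<1/3$. In a coordinate where $v_i$ and $v_{i'}$ differ, the modulus of the difference is then at least $2^{-1/2}-1/3$.

Finally, let $\rho:\RR\to\RR$ be $2$-Lipschitz and equal to $n$ on $[n-\frac14,n+\frac14]$ for each $n\in\ZZ$. We apply it coordinatewise.

\medskip
\noindent\textbf{The kernel.} We set $\nu(x)=0$ unless $x^0\in I_k$ for some $k\ge k_0$. When $x^0\in I_k$, jumps affect only the block $k$. They follow one of three laws, each uniform on a list of atoms.
\begin{itemize}
\item \emph{Reading.} Give to each element $(\psi,e,i)$ of $\Psi\times\{e_1,e_2\}\times\{1,\dots,M\}$ its own tag $\tau$ from Lemma \ref{lem:sets} a). The atoms are $\pm(h\psi(x^{[k+1]})e,\ \tau,\ 0)$.
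\item \emph{Mixing.} The atoms are $\pm\Gamma\theta_i$, for $i\le M$.
\item \emph{Braiding.} The atoms are $(0,\ \pm\tau_i,\ 6a\,wv_i)$, for $i\le M$ and $w\in\omega_i(\rho(s/h))$, where $s$ is the planar component of $x^{[k]}$. We call $w$ the \emph{sheet} of the jump.
\end{itemize}
The first half of $I_k$ is a reading interval. The second half is cut into $2N$ equal intervals, alternately mixing and braiding. They form $N$ \emph{rounds}.

In each interval, all atoms are multiplied by $\varphi(x^0)=\min(1,J^{8\alpha}\ell)$, where $\ell$ is the distance from $x^0$ to the endpoints. The part where $\varphi=1$ is called a \emph{stage}. The total jump rate $\Lambda$ is constant on each interval. It is chosen so that the expected number of jumps is $k^6$ in the reading stage, and $1$ in each other stage. Thus $\Lambda\le Ck^8$ for reading, and $\Lambda\le J^{3\alpha+2}$ in all cases. All jumps have size at most $CQh$.

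\begin{lem}\label{lem:ab}
This kernel has properties a) and b) of Theorem \ref{theo:neg}.
\end{lem}

\begin{proof}
The measures are symmetric, and their first and second moments are bounded because $\Lambda Qh\le1$. Let $q\in[1,2]$.

If $x^0$ and $x'^0$ are not in the same interval, we couple $\nu(x)$ and $\nu(x')$ by sending all the mass to the origin. Since $\Lambda QhJ^{8\alpha}\le1$, this gives $W_q\le C|x^0-x'^0|$.

Otherwise we match atoms with the same index and sign, choosing nearest sheets. The variation of $\varphi$ again contributes at most $C|x^0-x'^0|$. Mixing atoms do not depend on the blocks. Reading atoms contribute at most $Ck^{16}J^{-1}|x-x'|$. For braiding, by (B2), only a proportion $C/P$ of the atoms move, each by at most $CaJ|x-x'|/(rh)$. Their contribution to $W_q^q$ is at most
\[
C\Lambda P^{-1}J^{(3-\alpha)q}|x-x'|^q\le CJ^{\alpha+2-(\alpha-3)q}|x-x'|^q.
\]
The exponent of $J$ is nonpositive for $q\ge p$, which proves $H(q)$. For $q=1$ we get $W_1\le J^C\min(|x-x'|,h)$, which gives the H\"older property.

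The martingale problem has solutions by Theorem \ref{theo:pred}. Once the clock has reached $\varepsilon>0$, the jump rates are bounded, so the subsequent law is determined by the position at that time. Consider two solutions starting from the same point with $x^0\le0$. When the clock equals $\varepsilon$, their $L^2$ distance tends to $0$ with $\varepsilon$. From then on, we couple their jumps as above. Their difference is a martingale, and by the estimate for $q=2$ its second moment grows at most by a factor $e^{Ct}$. Letting $\varepsilon\to0$ shows that the two laws are equal.
\end{proof}

We now fix an arbitrary It\^o coefficient $F$. By symmetry, the compensated integral in \eqref{sde} is simply the sum of the jumps. The next result is the main step.

\begin{prop}\label{prop:level}
Let $X,X'$ solve \eqref{sde} from the origin, driven by Poisson measures $\cN,\cN'$ of a common filtration. Condition on the past at time $1/(k+1)$, and let $x,x'$ be the positions at that time. Assume that $|x^{[k]}|_\infty,|x'^{[k]}|_\infty\le h/4$, and that one of the following holds:
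\begin{itemize}
\item[i)] $\cN$ and $\cN'$ are independent on $I_k$;
\item[ii)] $\cN=\cN'$ on $I_k$, and $a_{k+1}/2\le|x^{[k+1]}-x'^{[k+1]}|_\infty\le1$.
\end{itemize}
Then $|X^{[k]}_{1/k}-X'^{[k]}_{1/k}|_\infty\ge a_k/2$ with probability at least $1-Ck^{-2}$.
\end{prop}

\begin{proof}
The times and tags of the jumps of $X$ have a deterministic compensator. They therefore form a Poisson point process of the common filtration, and the same holds for $X'$. Put
\[
Y_t=\Gamma^{-1}(X_t^{[k]}-x^{[k]}),\qquad Y_t'=\Gamma^{-1}(X_t'^{[k]}-x'^{[k]}).
\]
The other blocks do not move during $I_k$, so $(t,Y_t,Y_t')$ determines both positions.

\medskip
\noindent\emph{Step 1: accidents.} We call \emph{accident} any of the following, for either process:
\begin{itemize}
\item a jump outside the stages;
\item the $(R+1)$-th jump of the reading stage, or the $(JN+1)$-th jump of $I_k$;
\item a reading jump whose function $\psi$ is not in $\{0,1\}$ at $x^{[k+1]}$ or at $x'^{[k+1]}$;
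\item a braiding jump of index $i$, at a time when $\rho(s/h)$ is in a core of $\omega_i$ for $X$ or for $X'$.
\end{itemize}
Their probabilities are respectively at most $CJ^{3-2\alpha}$, $Ck^{-6}$, $Ck^{-2}$ by (R1), and $CN/M$ by (B2). So an accident occurs with probability at most $Ck^{-2}$.

Before the first accident, $Y$ and $Y'$ belong to $\ZZ^D$. By the assumption on $x^{[k]}$ and $x'^{[k]}$, the points $\rho(s/h)$ are then exactly their planar components.

\medskip
\noindent\emph{Step 2: mismatches.} When at least one process jumps, let $\tau,\tau'$ be the two tag increments, with value $0$ for a process that does not jump. We speak of a \emph{mismatch} if $\tau\ne\tau'$. Let $\Delta_t$ be the sum of the differences $\tau'-\tau$ since the beginning of $I_k$.

Given $\Delta_{t-}$, at most two pairs $\tau\ne\tau'$ lead to $|\Delta_t|<a$. Indeed, if $(\tau,\tau')$ is one of them, freeness shows that the only other candidate is $(-\tau',-\tau)$. Each pair has rate at most $\Lambda/(2M)$, since one of its members is nonzero. Consequently, outside an event of probability $CN/M$,
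\begin{equation}\label{irr1}
\text{every mismatch before the first accident leaves }|\Delta|\ge a.
\end{equation}
If \eqref{irr1} holds, no accident occurs and there is a mismatch, then $|\Delta_{1/k}|\ge a$. The blocks then differ by at least $a-h/2\ge a/2$.

In case i) every jump is a mismatch, and there is one with probability at least $1-\exp(-k^6)$. This case is thus settled. From now on we assume ii).

\medskip
\noindent\emph{Step 3: flips.} In this step everything is stopped at the first accident or mismatch. Until then, the planar components of $Y$ and $Y'$ differ by at most $R$.

Consider a braiding jump of $X$ with index $i$ and sheet $w$, both positions being outside the cores of $\omega_i$. Let $w^\parallel$ be the sheet of $\omega_i$ at the position of $X'$ which is nearest to $w$. Then $|w^\parallel-w|\le CR/r$. If the tags agree, $X'$ uses either $w^\parallel$ or $-w^\parallel$. We call the second possibility a \emph{flip}. The difference of the fibre increments of $X'$ and $X$ is $\Pi+\Phi$, where
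\[
\Pi=\sum_{\text{such jumps of }X}6a(w^\parallel-w)v_i,\qquad\Phi=-\sum_{\text{flips}}12a\,w^\parallel v_i.
\]
The symmetry $w\mapsto-w$ makes $\Pi$ a martingale. By (B2) and Doob's inequality,
\[
\EE\sup\|\Pi\|^2\le CNP^{-1}(aJR/r)^2=Ca^2R^2J^{3-\alpha}.
\]
By (B3), given $\Phi_{t-}$, at most one index $i$ can produce a flip leading to $\|\Phi_t\|<2a$. Each index has rate $\Lambda/M$. Hence, outside an event of probability $Ck^{-2}$,
\begin{equation}\label{irr2}
\sup\|\Pi\|\le a/2,\quad\text{and every flip leaves }\|\Phi\|\ge2a.
\end{equation}
Suppose that \eqref{irr2} holds, and that there is a flip but no accident and no mismatch. Then some real coordinate of $\Pi+\Phi$ ends with absolute value at least $3a/(2\sqrt2)>a$, and the conclusion holds again.

For $1\le n\le N+1$, let $E_n$ be the event that, up to the beginning of the $n$-th mixing stage, there has been no accident, mismatch or flip, and $\|\Pi\|\le a/2$. For $n=N+1$ we use the end of $I_k$. It remains to prove that
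\begin{equation}\label{goal}
\PP(E_{N+1})\le Ck^{-2}.
\end{equation}

\noindent\emph{Step 4: the planar difference is spread out.} Define
\[
z=\sum\pm\big(\psi(x'^{[k+1]})-\psi(x^{[k+1]})\big)e\ \in\ZZ^2.
\]
The sum runs over the jumps of $X$ in the reading stage for which both values of $\psi$ are in $\{0,1\}$, and $\pm$ is the sign of the atom. The tag determines $\psi$, $e$ and the sign. By (R2), the two coordinates of $z$ are therefore independent, and each is a difference of two independent Poisson variables with mean at least $ck^4$. It follows that
\begin{equation}\label{line}
\PP(z\in\mathcal{D})\le Ck^{-2}\quad\text{for every affine line }\mathcal{D}\subset\RR^2.
\end{equation}

Let $\Sigma_n$ be the sum of the jumps of $Y$ in the first $n-1$ mixing stages. It is independent of $z$. On $E_n$ we have
\begin{equation}\label{onEn}
Y'-Y=(z,0,\zeta),\qquad|z|_\infty\le R,\qquad|\zeta|_\infty\le J^{\alpha+2},\qquad|Y-\Sigma_n|_\infty\le Q/2
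\end{equation}
at the beginning of the $n$-th mixing stage. The last bound holds because $Y$ has made at most $JN$ other jumps, each of size at most $CJ^{12\alpha+5}$. Put
\[
\mathcal{B}_n=\ZZ^D\cap\big(\Sigma_n+[-Q/2,Q/2]^D\big).
\]

\noindent\emph{Step 5: the coefficient can protect only a line of differences.} Let $y,y'\in\ZZ^D$ be possible values of $Y,Y'$, and let $t$ be in the $n$-th braiding stage. A mark $u$ determines through $F$ a jump for each of the two corresponding positions. We say that $u$ is \emph{matched} if both jumps vanish, or if they have the same tag and their sheets are at distance at most $1/2$. Set
\[
V_n(y,y')=\int_{n\text{-th braiding stage}}m\{u\text{ is not matched}\}\,dt\ \in[0,2],
\]
and, for $\bz\in\ZZ^D$,
\[
\bar V_n(\bz)=\frac1{|\mathcal{B}_n|}\sum_{y\in\mathcal{B}_n}V_n(y,y+\bz).
\]
Put $\varepsilon=c_0/(RJ^{3\alpha})$. Let $S_n$ be the set of $z_1\in\ZZ^2\cap[-R,R]^2$ such that $\bar V_n(z_1,0,\zeta_1)<\varepsilon$ for some integer vector $\zeta_1$ with $|\zeta_1|_\infty\le J^{\alpha+2}$. This set depends only on $x$, $x'$ and $\Sigma_n$. We claim that, if $c_0$ is small enough, \emph{$S_n$ is contained in a line}.

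Suppose that $z_1,z_2,z_3\in S_n$ are not collinear, and let $\bz_1,\bz_2,\bz_3\in\ZZ^D$ be corresponding vectors. Let $\kappa\in[1,8R^2]$ be the absolute value of the determinant of $z_1-z_2$ and $z_1-z_3$. By Cramer's rule, each of $\kappa e_1$ and $\kappa e_2$ is a sum of at most $4R$ vectors $\pm(z_1-z_2)$, $\pm(z_1-z_3)$. Using $n_*\le CRrP$ such steps, we can therefore build a closed path from $0$ which follows, within distance $CR^2$, the boundary of a square of side $rP/4+O(R^2)$.

By linear independence, each of the two steps is used equally often with both signs. The path thus lifts to a \emph{closed} path
\[
0=y_0,y_1,\dots,y_{n_*}=0\quad\text{in }\ZZ^D,
\]
with steps $\pm(\bz_1-\bz_2)$ and $\pm(\bz_1-\bz_3)$. Its diameter is at most $Cn_*J^{\alpha+2}\le Q/4$. For each $l$, write $y_{l+1}-y_l=\bz_\beta-\bz_\gamma$, and put
\[
y_l'=y_l+\bz_\beta=y_{l+1}+\bz_\gamma.
\]

Fix $y\in\ZZ^D$, and consider the closed chain
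\[
y+y_0,\quad y+y_0',\quad y+y_1,\quad y+y_1',\quad\dots,\quad y+y_{n_*}.
\]
We regard its points alternately as values of $Y$ and of $Y'$. The number of indices $i$ for which the square, translated by the planar component of $y$, contains exactly one core of $\omega_i$, and has its boundary at distance more than $2r$ from all the cores, is $2(P/4-O(1))^2\ge M/10$.

Take a mark $u$ which produces, at $y$, a jump with such an index. If $u$ were matched for all consecutive pairs of the chain, all the jumps would have the same tag. Their sheets would follow a continuous determination of $\omega_i$, because the planar steps are at most $CR\ll r$ and opposite sheets are at distance at least $\sqrt2$. By (B1), the last sheet would be opposite to the first. This is absurd, since they are the sheet of the same jump.

At each time, these marks have measure at least $\Lambda/10$. Integrating over the stage, we obtain
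\[
\sum_{l<n_*}\Big(V_n(y+y_l,y+y_l')+V_n(y+y_{l+1},y+y_l')\Big)\ge\frac1{10}.
\]
Now average over the integer points $y$ of $\Sigma_n+[-Q/4,Q/4]^D$. All the points $y+y_l$ lie in $\mathcal{B}_n$, so each of the $2n_*$ terms has average at most $3^D\varepsilon$. Since $n_*\le CRJ^{3\alpha}$, this is a contradiction for small $c_0$. The claim is proved.

By \eqref{line} and the independence of $z$ and $\Sigma_n$, we deduce that
\begin{equation}\label{safe}
\PP(z\in S_n)\le Ck^{-2}.
\end{equation}

\noindent\emph{Step 6: proof of \eqref{goal}.} Condition on the past at the beginning of the $n$-th mixing stage. Suppose that $E_n$ holds, and let $\bz=Y'-Y$. Let $y^*$ be the value of $Y$ at the end of this stage. By Lemma \ref{lem:sets} b) and \eqref{onEn}, $y^*$ takes each value in $\mathcal{B}_n$ with probability at least $cQ^{-D}$.

At the beginning of the braiding stage, either $E_{n+1}$ has already failed, or $(Y,Y')=(y^*,y^*+\bz)$. In the latter case, the marks which move one of these two positions have total intensity at most $2$ over the stage. The first of them is therefore not matched with probability at least $\exp(-2)V_n(y^*,y^*+\bz)$. Such a mark causes an accident, a mismatch or a flip. In both cases, $E_{n+1}$ thus fails with conditional probability at least $\exp(-2)V_n(y^*,y^*+\bz)$.

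Averaging over $y^*$, we see that $E_{n+1}$ fails with probability at least $c\bar V_n(\bz)$. This is at least $c\varepsilon$ if $z\notin S_n$. By \eqref{safe},
\[
\PP(E_{n+1})\le(1-c\varepsilon)\PP(E_n)+c\varepsilon\,Ck^{-2}.
\]
Since $N\varepsilon=c_0J/R$, iteration gives $\PP(E_{N+1})\le\exp(-cJ/R)+Ck^{-2}$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:neg}]
By Lemma \ref{lem:ab}, only c) remains. Suppose that $X=\Xi(B,\cN)$ is a strong solution from the origin. For $k_1>k_0$, let $\cN'$ coincide with an independent copy of $\cN$ up to time $1/k_1$, and with $\cN$ afterwards. Then $X'=\Xi(B,\cN')$ solves \eqref{sde} driven by $\cN'$.

Put $T=1/k_0$. The $\sigma$-fields generated by $B$ and by the restriction of $\cN$ to $(1/k_1,\infty)$ increase with $k_1$, and together they generate $(B,\cN)$. Given such a $\sigma$-field, $X_T$ and $X'_T$ are independent and have the same law. Martingale convergence therefore yields
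\begin{equation}\label{conv}
X_T'\to X_T\quad\text{in probability as }k_1\to\infty.
\end{equation}

Let $\Omega_0$ be the event that, for every $k\ge k_0$, each process has at most $J_kN_k$ jumps in $I_k$. By Markov's inequality, $\PP(\Omega_0^c)\le C2^{-k_0}$. On $\Omega_0$, the total displacement of the blocks during $I_k$ is at most $CJNQh\le J_k^{24\alpha}h_k$. In particular, all their coordinates stay in $[-\frac12,\frac12]$. Before $I_k$, the block $k$ has moved only during $I_{k+L},I_{k+2L},\dots$, and
\[
\sum_{j\ge L}J_{k+j}^{24\alpha}h_{k+j}\le h_k\,2^{-\alpha k}\sum_{j\ge L}2^{24\alpha j-j^2/2}\le h_k/4.
\]
So, on $\Omega_0$, all the upper bounds required in Proposition \ref{prop:level} hold for every $k$.

We apply case i) of the proposition with $k=k_1$, and then case ii) with $k=k_1-1,\dots,k_0$. This gives
\[
\PP\big(|X_T-X_T'|_\infty\ge a_{k_0}/2\big)\ge1-C2^{-k_0}-C\sum_{k\ge k_0}k^{-2}\ge\frac12,
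\]
provided $k_0$ was chosen large enough. That choice does not depend on $F$ or on $k_1$. This contradicts \eqref{conv}.
\end{proof}

\section{Application: strong construction with a predictable coefficient}\label{sec:app}

In \cite{FGM}, a martingale measure is pushed forward by a transport map which is predictable, and not merely a function of the current state. We now use Lemma \ref{lem:transport} to show that this freedom removes the obstruction of Theorem \ref{theo:neg}. The argument combines an approximation scheme as in \cite{Ko} with an infinite sequence of such strong couplings.

\begin{theo}\label{theo:pred}
Assume $H(p)$ for some $p\in[1,2]$. Let $B$ be a Brownian motion and $\cN$ an independent Poisson measure with intensity $dt\,m_0(du)$. For every $x$ there exist, in the filtration of $(B,\cN)$, a c\`adl\`ag adapted process $X$ and a predictable map $G$ such that $G_t(\cdot)$ represents $\nu(X_{t-})$ for $\PP\otimes dt$-almost every point, and
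\[
X_t=x+\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dB_s+\int_0^t\!\!\int_{U_0}G_s(u)\,\tilde\cN(ds,du).
\]
In particular, $X$ solves the martingale problem for $\mathcal{L}$.
\end{theo}

\begin{proof}
Put $\bar X^0=0$ and $G^0_t=G_0$. For $n\ge1$, define $X^n$ successively on the intervals $(l2^{-n},(l+1)2^{-n}]$ by
\begin{gather*}
\bar X^n_t=2^{-n}\lfloor2^nX^n_{l2^{-n}}\rfloor,\qquad G^n_t=T^n_{\bar X^{n-1}_t,\bar X^n_t}G^{n-1}_t,\\
X^n_t=x+\int_0^tb(\bar X^n_s)ds+\int_0^t\sigma(\bar X^n_s)dB_s+\int_0^t\!\!\int G^n_s\,d\tilde\cN.
\end{gather*}
Then $G^n$ is predictable, and $G^n_t$ has rank $n$ and represents $\nu(\bar X^n_t)$. We work on a fixed bounded time interval. Part a) of $H(p)$ gives
\[
\EE\sup_t|X^n_t|^2\le C,\qquad\EE|X^n_t-\bar X^n_t|^2\le C2^{-n}.
\]
Since $p\le2$, the Burkholder--Davis--Gundy inequality yields, for predictable $H$,
\begin{equation}\label{bdg}
\EE\sup_{s\le t}\Big|\int_0^s\!\!\int H\,d\tilde\cN\Big|^p\le C\,\EE\Big(\int_0^t\!\!\int|H|^2d\cN\Big)^{p/2}\le C\,\EE\int_0^t\|H_s\|_{L^p}^p\,ds.
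\end{equation}
We apply this to $H=G^{n+1}-G^n$, for which $\|H_s\|_{L^p}\le2K|\bar X^{n+1}_s-\bar X^n_s|$.

Let $Z=X^{n+1}-X^n$. For the Brownian term we use the same inequality, together with
\[
\Big(\int_0^t|Z_s|^2ds\Big)^{p/2}\le\varepsilon\sup_{s\le t}|Z_s|^p+C_\varepsilon\int_0^t|Z_s|^pds.
\]
Gronwall's lemma then gives
\[
\EE\sup_t|X^{n+1}_t-X^n_t|^p+\EE\int\|G^{n+1}_t-G^n_t\|^p_{L^p}\,dt\le C2^{-np/2}.
\]
Hence $X^n$ and $G^n$ converge to limits $X$ and $G$. For almost every point of $\Omega\times\RR_+$, we have $\bar X^n_t\to X_{t-}$ and $\|G^n_t-G_t\|_{L^p}\to0$. By Lemma \ref{lem:transport} b), $G_t$ then represents $\nu(X_{t-})$. We pass to the limit in the equation by means of \eqref{bdg}. The last assertion follows from It\^o's formula.
\end{proof}

\begin{rem}
\begin{itemize}
\item[i)] For the kernel of Theorem \ref{theo:neg}, the process is unique in law and is a non-anticipating functional of a Poisson measure. Yet no rule which chooses each jump from the time, the position and the current mark produces it as such a functional. Predictability in the strong coupling of \cite{FGM} is therefore more than a technical convenience.
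\item[ii)] We have not tried to minimize the dimension in Theorem \ref{theo:neg}, and ours tends to infinity as $p\to1$. We do not know the smallest dimension in which $H(2)$ fails to ensure a strong equation. Our kernel is also purely atomic and has no diffusion part. The theorem says nothing about kernels with densities, or about uniformly elliptic operators.
\end{itemize}
\end{rem}

\end{document}
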